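# How long it takes to learn to two-box

Claude

*Autonomous unpublished manuscript*

## Setup

The note *Relation to ratifiability* [1] shows, under regularity assumptions, that an agent following its Q-values can only converge to a ratifiable strategy. In Newcomb's problem, the only such strategy is to take both boxes. Here I ask how long the agent needs to get there.

Let the opaque box hold $M$ and the transparent box $K$. Let the predictor fill the opaque box with the probability with which the agent one-boxes. I consider sample-average Q-values and two standard agents: softmax with a suitable polynomial cooling rate, and Gaussian Thompson sampling. Both have a slowly vanishing exploration floor. As $M/K\to\infty$, these agents first learn to *one*-box. Their probability of one-boxing in round $t$ then follows the curve

$$\cos^2\Big(\tfrac12\sqrt{K/M}\,\ln t\Big)\quad\text{until it reaches zero at}\quad t=e^{\pi\sqrt{M/K}}$$

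(Theorem 7). To leading order, no agent that is greedy in the sense defined below can lower its one-boxing frequency faster (Theorem 2). By comparison, a fixed uniform strategy reveals the better action in $O((M/K)^2)$ rounds. The same method shows that, in two-action problems, the action frequencies of these two agents can only converge to ratifiable limits (Theorem 9).

There are two actions and one observation, so a strategy is the probability $p$ of action 1. After $t$ rounds the agent submits $P_t$ and an action is sampled from it. Let $A_{t+1}$ be the indicator of action 1. The reward $R_{t+1}\in[0,2]$ has mean $U(a,P_t)$ given the past and the action $a$, where $U$ is continuous in $p$. Each action is tried once at the start, so $P_0=1$ and $P_1=0$. Write

$$u(p)=pU(1,p)+(1-p)U(2,p),\qquad \Delta(p)=U(2,p)-U(1,p).$$

Let $Q_t(a)$ be the average reward of action $a$ in the first $t$ rounds. Let $x_t$ be the frequency of action 1 and $\bar R_t$ the overall average reward. We also use

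$$y_t=\frac1t\sum_{i<t}P_i,\quad W_t=\sum_{i<t}(P_i-y_t)^2,\quad m_t=tx_t(1-x_t),\quad D_t=m_t\big(Q_t(1)-Q_t(2)\big).$$

The sequence $W_t$ is nondecreasing, and

$$y_{t+1}-y_t=\frac{P_t-y_t}{t+1}.\tag{1}$$

A *Newcomb family* is given by $C^2$ functions $G:[0,1]\to[0,1]$ and $g:[0,1]\to(0,1]$, with $G'>0$ on $[0,1]$. Its member with parameter $k\in[0,1]$ has rewards

$$R_{t+1}=B_{t+1}+k\,g(P_t)(1-A_{t+1}).$$

Given the past, $B_{t+1}$ is Bernoulli with mean $G(P_t)$ and independent of $A_{t+1}$. So action 1 is one-boxing and $G$ describes the predictor. The *classical case* is $G(p)=p$, $g=1$ and $k=K/M$, with rewards measured in units of $M$.

## Definitions of agents and ratifiability

- A strategy $p$ is *ratifiable* if every action in its support maximizes $U(\cdot,p)$. This is strong ratifiability in [1], with ties allowed.

- An agent is *greedy* if there are $c_0>0$ and $\eta\in(0,\frac12)$ with the following property. Whenever $|D_t|\ge c_0t^{1-\eta}$, the action with the lower Q-value gets probability at most $c_0t^{-\eta}$. Otherwise the agent may use its history in any way.

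- An agent is *smooth* if $P_t$ is $F(\beta_t(Q_t(1)-Q_t(2)))$ clipped to $[\frac12t^{-\gamma},1-\frac12t^{-\gamma}]$, where $0<\gamma<\frac12$ and one of the following holds.
  - *Softmax:* $F$ is the logistic function and $\beta_t=t^\alpha$, with $\frac12\le\alpha<1-\gamma$.
  - *Gaussian Thompson sampling:* $F$ is the standard normal distribution function and $\beta_t=\sqrt{m_t}$. The predictor responds to the action probability and does not see the posterior draw.

Smooth agents are greedy with $\eta=\gamma$. Since $m_t$ is at most the number of times either action has been taken, UCB1 and unclipped Gaussian Thompson sampling are greedy too. So are softmax and $\epsilon$-greedy with any polynomially vanishing temperature or exploration rate. The agent is always held fixed as $k$ varies.

Ratifiability is due to Jeffrey [2]. The closest earlier work is by Bell, Linsefors, Oesterheld and Skalse [3]. They prove ratifiability of limits in Newcomblike decision processes, give problems in which learning does not converge, and study limiting frequencies. To my knowledge, convergence times have not been determined in this setting.

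It is known that correlated play can make a dominated action look good. Banchio and Mantegazza [4] and Douglas, Provost and Sundararajan [5] analyze this for pairs of learners, and Krueger, Maharaj and Leike [6] observe it for a single sample-average learner. Xu and Zhao [7] study the slow breakdown of collusion between Q-learners with constant learning rates. The new results here are the speed limit, the matching limit curve, and Theorem 9.

## Results

The reason for the square root can be described informally. In the classical case, $Q_t(1)-Q_t(2)$ is about $W_t/m_t-k$. So two-boxing looks competitive only while the variance of the agent's own past strategies is at most $kx_t(1-x_t)$. By (1), moving steadily at speed $v$ per unit of $\ln t$ creates a variance of about $v^2$. This suggests the maximal speed $\sqrt{kx(1-x)}$, and $\int_0^1dx/\sqrt{x(1-x)}=\pi$.

For the proofs, note that $D_t=\sum_{i\le t}A_iR_i-tx_t\bar R_t$. The usual recursion for a sample covariance gives

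$$D_{t+1}-D_t=\tfrac t{t+1}(A_{t+1}-x_t)(R_{t+1}-\bar R_t).$$

This increment is at most 2 in absolute value. Its conditional mean is $\frac t{t+1}H_t$, where

$$H_t=(P_t-x_t)\big(u(P_t)-\bar R_t\big)-P_t(1-P_t)\Delta(P_t).\tag{2}$$

Hence $N_t=D_t-\sum_{i=2}^{t-1}\frac i{i+1}H_i$ is a martingale. Three further martingales arise by summing $A_i$, $R_i$ and $A_iR_i$ minus their conditional means.

Let $\Omega_T$ be the event that each of these four martingales changes by at most $\sqrt{t-r}\ln t$ between any two times $r<t$ with $t\ge T$. Azuma's inequality gives

$$\Pr(\Omega_T)\ge1-\sum_{t\ge T}8t\,e^{-(\ln t)^2/32}.$$

This tends to 1 uniformly over agents and problems. We argue on $\Omega_T$ for a large fixed $T$, and write $\rho_t=t^{-1/2}\ln t$.

Positive constants $c,C$ may change from line to line. They may depend on $T$, the agent, $G$ and $g$, but never on $k$ or on time. Numbered constants $C_1,C_2,\dots$ depend only on $G$ and $g$. In a Newcomb family we take $k\le k_0$, where $k_0>0$ is sufficiently small in terms of $G$ and $g$. In particular, $u'\ge c$. In the classical case $k_0=\frac12$ will do.

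**Lemma 1.** *On $\Omega_T$, for $t\ge T$ and $2\le r<t$,*

$$|x_t-y_t|\le\rho_t,\qquad\Big|\bar R_t-\frac1t\sum_{i<t}u(P_i)\Big|\le\rho_t,\tag{3}$$

$$\Big|D_t-D_r-\sum_{i=r}^{t-1}H_i\Big|\le3\sqrt{t-r}\,\ln t,\tag{4}$$

$$\Big|D_t-\sum_{i<t}(P_i-y_t)u(P_i)+\sum_{i<t}P_i(1-P_i)\Delta(P_i)\Big|\le4t\rho_t.\tag{5}$$

*In a Newcomb family, moreover,*

$$\frac{W_t}t\le C_1\Big(kx_t(1-x_t)+\frac{\max(D_t,0)}t+\rho_t\Big),\qquad|\bar R_t-u(x_t)|\le C_1\Big(\frac{W_t}t+\rho_t\Big).\tag{6}$$

*Proof.* The definition of $\Omega_T$ gives (3). It also gives (4), since $\sum_{i=r}^{t-1}|H_i|/(i+1)\le2\ln t$. For (5), replace the three sums in $\sum A_iR_i-tx_t\bar R_t$ by the sums of their conditional means, and use $pU(1,p)=pu(p)-p(1-p)\Delta(p)$.

In a Newcomb family, the first sum in (5) equals $\sum(P_i-y_t)(u(P_i)-u(y_t))\ge(\min u')W_t$. The second is at most $kty_t(1-y_t)$ by concavity. This proves the first part of (6). The second part follows from (3) and Taylor expansion of $u$ at $y_t$. □

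For a Newcomb family, define

$$d(x)=\sqrt{\frac{k\,g(x)\,x(1-x)}{G'(x)}},\qquad\tau(x)=\int_x^1\sqrt{\frac{G'(z)}{g(z)\,z(1-z)}}\,dz.$$

**Theorem 2** (Speed Limit)**.** *Fix a Newcomb family and a greedy agent. There is $C_2$ such that, with $v_k(x)=d(x)+C_2k$, the following holds on $\Omega_T$ for all $k\le k_0$ and $T\le r<t$:*

$$x_r-x_t\le\sum_{i=r}^{t-1}\frac{v_k(x_i)}i+Cr^{-\eta/4}.\tag{7}$$

*In the classical case, one may instead take $v_k(x)$ to be the larger root $z$ of $z^2+k(1-2x)z=kx(1-x)$.*

*Proof.* 1. We first show that $D_t\ge-Ct^{1-\eta}$ for $t\ge T$. Suppose $i\ge T$ and $D_i<-c_0i^{1-\eta}$. Then $P_i\le c_0i^{-\eta}$. Since $u$ is increasing, (2) and (3) give

$$H_i\ge x_i(\bar R_i-u(0))-CP_i\ge-Ci^{-\eta}.$$

Now apply (4) from the last time $i\in[T,t]$ with $D_i\ge-c_0i^{1-\eta}$, or from $T$ if there is none.

2. Fix $r\ge T$ and put $x=x_r$ and $\delta=r^{-\eta/2}$. We claim that for $1\le n\le\lceil r\delta\rceil$,

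$$\sum_{i=r}^{r+n-1}(x-P_i)\le nv_k(x)+Cr\delta^{3/2}.\tag{8}$$

Within this window, $x_i$ and $\bar R_i$ vary by at most $C\delta$. Call $i$ *high* if $D_i\ge c_0i^{1-\eta}$. At a high time, $x-P_i\le c_0\delta^2$. So it suffices to bound the sum up to the last time $s$ in the window that is not high, if there is one.

Let $j=s-r+1$, and let $z$ be the mean of $x-P_i$ over $r\le i\le s$. We may assume $z>0$. Put $f(p)=g(p)p(1-p)$ and

$$H(p)=(p-x)(u(p)-\bar R_r)-kf(p).$$

Then $|H(P_i)-H_i|\le C\delta$. By step 1, (4) and the choice of $s$, we have $\sum_{i=r}^sH_i\le Cr\delta^2$. Hence the mean of $H(P_i)$ over $r\le i\le s$ is at most $E:=Cr\delta^2/j$.

Write $H(p)=-kf(x)+H'(x)(p-x)+\psi(p)$. Applying (6) at time $s$ gives $|H'(x)|\le C_3k+C\delta$. Also

$$\psi(p)=(p-x)(G(p)-G(x))+O\big(k(p-x)^2\big).$$

So $\psi(p)/(p-x)^2$ is at least $\frac12\min G'$, and at least $G'(x)-C_4k-C_4|p-x|$. Together these two bounds give

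$$\psi(p)\ge(G'(x)-C_4k)\,\frac{(p-x)^2}{1+C_5|p-x|}.$$

The right side is convex in $p$. Apply Jensen's inequality, multiply by $1+C_5z$, and use $z\le1$. This yields

$$G'(x)z^2\le kf(x)+(C_6k+C\delta)z+CE.$$

Thus $z\le d(x)+C_2k+C\delta+C\sqrt E$. As $j\le2r\delta$ and $j\sqrt E\le Cr\delta^{3/2}$, this proves (8).

In the classical case $\psi(p)=(p-x)^2$, and (3) gives $H'(x)=-k(1-2x)+O(\delta)$. Jensen's inequality now yields

$$z^2+k(1-2x)z-kx(1-x)\le E+C\delta.$$

So $z$ exceeds the larger root by at most $\sqrt{E+C\delta}$, and (8) follows again.

3. We have $x_r-x_{r+n}=(r+n)^{-1}\sum_{i=r}^{r+n-1}(x_r-A_{i+1})$. The functions $v_k$ are uniformly bounded and uniformly $\frac12$-Hölder. So on $\Omega_T$, (8) gives

$$x_r-x_{r+n}\le\sum_{i=r}^{r+n-1}\frac{v_k(x_i)}i+Cr^{-3\eta/4}.$$

Cover the times from $r$ to $t$ by consecutive windows, all but the last of maximal length. At most $Cs^{\eta/2}$ windows start in any range $[s,2s]$. Their errors therefore add up to at most $Cr^{-\eta/4}$. □

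**Corollary 3** (Crossing Times)**.** *In the setting of Theorem 2, fix $0<z<z'<1$ and $\theta>0$. There is $r_0$, independent of $k\in(0,k_0]$, such that on $\Omega_T$, whenever $r_0\le r<t$, $x_r\ge z'$ and $x_t\le z$,*

$$\ln\frac tr\ge(1-\theta)\int_z^{z'}\frac{dx}{v_k(x)}.$$

*Proof.* The functions $\ln v_k$ are equicontinuous on $[z,z']$. Split this interval, independently of $k$, into pieces $I$ on which $v_k$ varies by a factor of at most $1+\theta/2$. The frequency crosses each piece downward. Applying (7) to one such crossing shows that the sum of $1/i$ over the times $i\in(r,t)$ spent in the interior of $I$ is at least

$$\frac{|I|-Cr^{-\eta/4}}{\max_Iv_k}.$$

Sum over the pieces and take $r_0$ large. □

In the classical case, put $b=\sqrt{k/(1-k)}$ and substitute $x=\sin^2\vartheta+b\sin\vartheta\cos\vartheta$. Then $v_k=b\sin\vartheta\cos\vartheta$, and the integral has antiderivative $2\vartheta/b+\ln\sin2\vartheta$. For the usual stakes $M/K=1000$, the integral from $0.01$ to $0.99$ is about $86.8$. So on $\Omega_T$ and beyond the corresponding $r_0$, going from 99% to 1% one-boxing multiplies the number of rounds played by more than $10^{37}$.

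We now turn to smooth agents. Put $h_t=m_t/\beta_t$, so that $P_t$ is the clipped value of $F(D_t/h_t)$. On $\Omega_T$ with $T$ large, the floor and (3) give $m_t\ge ct^{1-\gamma}$ for $t\ge T$. Also $|m_{t+1}-m_t|\le1$. Hence there is $\nu\in(0,\frac12]$ such that

$$ct^\nu\le h_t\le\sqrt t,\qquad|h_{t+1}-h_t|\le Ct^{-\nu}.\tag{9}$$

The function $F$ is 1-Lipschitz. On $[\varepsilon,1-\varepsilon]$, both $|F^{-1}|$ and $(F^{-1})'$ are at most $C/\varepsilon$. In particular, once the floor is below $\varepsilon$,

$$P_t\le1-\varepsilon\implies D_t\le C\sqrt t/\varepsilon,\qquad P_t\ge\varepsilon\implies D_t\ge-C\sqrt t/\varepsilon.\tag{10}$$

The next two lemmas hold in every two-action problem.

**Lemma 4** (Barriers)**.** *For a smooth agent there is a constant $C_*$ such that the following hold on $\Omega_T$. Let $0<\varepsilon\le\frac14$ and $r\ge\varepsilon^{-C_*}$. Let $\ell$ and $\ell_-\le\ell_+$ be $(1/\varepsilon)$-Lipschitz maps from $[0,1]$ to $[2\varepsilon,1-2\varepsilon]$.*

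*(a) Let $t>r$ and $P_r\le\ell(x_r)$. Suppose that $H_i\le-\varepsilon$ whenever $r\le i<t$ and $\ell(x_i)\le P_i\le\ell(x_i)+\varepsilon$. Then $P_t<\ell(x_t)+\varepsilon$.*

*(b) Let $t>r$ and $P_r\ge\ell(x_r)$. Suppose that $H_i\ge\varepsilon$ whenever $r\le i<t$ and $\ell(x_i)-\varepsilon\le P_i\le\ell(x_i)$. Then $P_t>\ell(x_t)-\varepsilon$.*

*(c) Let $P_r\le\ell_+(x_r)$. Suppose that $H_i\le-\varepsilon$ whenever $i\ge r$ and $\ell_-(x_i)\le P_i\le\ell_+(x_i)+\varepsilon$. Then $P_t<\ell_-(x_t)+\varepsilon$ for all $t\ge2r$.*

*Proof.* For (a), put $Y_i=D_i-h_iF^{-1}(\ell(x_i))$. By (9), the subtracted term changes by at most $Ci^{-\nu}/\varepsilon^2\le\varepsilon/2$ per round. We have $Y_i\le0$ exactly when $P_i\le\ell(x_i)$. Moreover, $P_i\ge\ell(x_i)+\varepsilon$ implies $Y_i\ge\varepsilon h_i$.

Suppose that $t'\le t$ is the first time after $r$ with $P_{t'}\ge\ell(x_{t'})+\varepsilon$. Let $t'-n$ be the last earlier time with $Y\le0$. Strictly between these two times, $H_i\le-\varepsilon$. So (4) gives

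$$c\varepsilon(t')^\nu\le Y_{t'}\le3-\frac{\varepsilon n}2+3\sqrt n\ln t'\le3+\frac{9(\ln t')^2}{2\varepsilon}.$$

This is impossible if $C_*$ is large. Part (b) is symmetric.

For (c), part (a) gives $P_i<\ell_+(x_i)+\varepsilon$ for all $i\ge r$. Suppose that $P_i>\ell_-(x_i)$ throughout $[r,2r]$. Then $D_{2r}-D_r\le-\varepsilon r+3\sqrt r\ln(2r)$, which contradicts (10). So $P_i\le\ell_-(x_i)$ for some $i\in[r,2r]$, and (a) applies from there with $\ell=\ell_-$. □

**Lemma 5.** *Let $0<\kappa\le1$ and $0<q\le\frac14$. Suppose that $\Delta\ge\kappa$ and $|u-u(1)|\le\kappa/8$ on $[1-q,1]$. For a smooth agent, on $\Omega_T$ and for every $r\ge T$, there is $t\in[r,(r/\kappa)^C]$ with $P_t<1-q$.*

*Proof.* Suppose that $P_i\ge1-q$ for $r\le i\le t$. Put $S=\sum_{i<t}(1-P_i)$. The floor gives $S\ge ct^{1-\gamma}$, and $\sum_{i<t}|P_i-y_t|\le2S$. In (5) we may replace $u$ by $u-u(1)$. Therefore

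$$D_t\le Cr+\frac{\kappa S}4-\frac{3\kappa S}4+4\sqrt t\ln t.$$

Since $\gamma<\frac12$, this is negative when $t$ is a sufficiently large fixed power of $r/\kappa$, rounded down. Then $P_t\le\frac12$, a contradiction. □

The next lemma identifies where the descent starts.

**Lemma 6.** *In a Newcomb family with $k=0$, a smooth agent almost surely has $\limsup x_t=1$.*

*Proof.* Consider a path in some $\Omega_T$ on which $y_t\le1-3\theta$ for all large $t$, where $\theta>0$. Constants may now depend on $\theta$.

For large $r$, some $i\in[r,r/\theta]$ has $P_i\le1-\theta$. Otherwise $y$ would reach $(1-\theta)^2>1-3\theta$. By (10) and (6),

$$W_r\le W_i\le C\sqrt r\ln r.$$

For $r\le t\le2r$ we have $(y_t-y_r)^2\le W_t/r$. Summing over dyadic ranges shows that $y_t$, and hence $x_t$, converges to some $X<1$. Also $\frac1t\sum_{i<t}(P_i-X)^2\to0$.

By (6), $|\bar R_t-u(x_t)|\le C\rho_t$ for large $t$. Since $\Delta=0$, this gives

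$$H_t\ge c(P_t-x_t)^2-C\rho_t^2.\tag{11}$$

Thus $D_t\ge N_t-O((\ln t)^3)$. We show that $\limsup P_t>X$ outside a null set.

If $X=0$, we use the fact that a martingale with bounded increments almost surely either converges or has limit superior $+\infty$. So $\limsup N_t>-\infty$. By (9), $\limsup D_t/h_t\ge0$, and hence $\limsup P_t\ge\frac12$.

If $X>0$, let $V_t$ be the sum of the conditional variances of the increments of $N$. Conditioning on the action shows that the $t$-th variance is at least $\frac14P_t(1-P_t)G(P_t)(1-G(P_t))$. Since $0<G(X)<1$, we get $\liminf V_t/t>0$. For martingales with bounded increments, the law of the iterated logarithm [8] states that $\limsup N_t/\sqrt{2V_t\ln\ln V_t}=1$ almost surely on $\{V_t\to\infty\}$. So $\limsup D_t/\sqrt t=\infty$, and (9) gives $\limsup P_t=1$.

Choose a constant $\ell\in(X,\limsup P_t)$. By (11), Lemma 4(b) applies from some large time on, for a sufficiently small $\varepsilon<\ell-X$. So eventually $P_t>\ell-\varepsilon>X$. This contradicts $y_t\to X$. □

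Let $\varphi:[0,\infty)\to[0,1]$ be the inverse of $\tau$ on $[0,\tau(0)]$ and zero afterwards. In the classical case, $\varphi(s)=\cos^2(\min(s,\pi)/2)$.

**Theorem 7** (Limit Curve)**.** *Fix a Newcomb family, a smooth agent and $s_0>0$. As $k\downarrow0$,*

$$\sup_{t\ge\exp(s_0/\sqrt k)}\Big(\big|P_t-\varphi(\sqrt k\ln t)\big|+\big|x_t-\varphi(\sqrt k\ln t)\big|\Big)\to0\quad\text{in probability.}$$

*Proof.* Since $\Pr(\Omega_T)\to1$ uniformly in $k$, we may work on $\Omega_T$ for fixed $T$. All $o(1)$ terms refer to $k\to0$.

1. *The frequency does not fall early.* Fix $z\in(0,1)$ and $\theta>0$. We claim that with probability tending to 1,

$$x_t>z\quad\text{whenever }t\ge1/k\text{ and }\sqrt k\ln t\le\tau(z)-\theta.\tag{12}$$

Choose $z'\in(z,1)$ with $\tau(z')<\theta/2$. Take $r_0$ from Corollary 3 with a sufficiently small relative error. By Lemma 6, there is $r_1$ such that at $k=0$ the event "$x_r\ge z'$ for some $r\in[r_0,r_1]$" has probability as close to 1 as we like. The law of $(A_i,B_i)_{i\le r_1}$ is continuous in $k$, so the same holds for small $k$. Corollary 3 now gives (12), because $\sqrt k\int_z^{z'}dx/v_k\to\tau(z)-\tau(z')$.

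2. *A band of negative drift.* Fix $\lambda\in(0,1)$, on which constants may now depend. Put $q=k^2$ and $\varepsilon=k^4$. Write $[\,\cdot\,]_q$ for clipping to $[q,1-q]$, and define

$$w(x)=\min\{\lambda d(x),(1-\lambda)x(1-x)\},\qquad\ell_\pm(x)=[x\pm w(x)]_q.$$

Where the first term of the minimum is the smaller one, $x(1-x)\ge ck$ and so $|d'|\le C$. Thus $w$ and $\ell_\pm$ are $C$-Lipschitz.

Let $r_*=\lceil k^{-C}\rceil$. Take the exponent large enough that $r_*\ge\varepsilon^{-C_*}$, and that $t^{-\gamma}\le\varepsilon$ and $\rho_t\le\varepsilon^2$ for $t\ge r_*$. We claim that for small $k$ and $t\ge r_*$,

$$\ell_-(x_t)\le P_t\le\ell_+(x_t)+\varepsilon\implies H_t\le-\varepsilon.\tag{13}$$

Drop the index $t$ and write $\xi=x(1-x)$. In this band $q\le P\le1-q/2$. So (10) and (6) give $|\bar R-u(x)|\le C(k\xi+\varepsilon)$.

If $x\in[q,1-q]$, then $|P-x|\le w(x)+\varepsilon$ and $\varepsilon\le2k^2\xi$. The first term of (2) is therefore at most $(\lambda^2+o(1))kg(x)\xi$. Also $P(1-P)\ge\xi-|P-x|\ge\lambda\xi-\varepsilon$. Hence

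$$H\le(\lambda^2-\lambda+o(1))\,kg(x)\xi\le-ck^3.$$

If $x\notin[q,1-q]$, then $|P-x|\le3q$, $|u(P)-\bar R|\le Cq$ and $P(1-P)\ge q/4$. Hence $H\le Ck^4-ck^3$. Both cases give (13).

We will use the following consequence of (1) twice, once with directions reversed. Let $\sigma\ge cq$ be $C$-Lipschitz on an interval $J$ of length greater than $\varepsilon$. Suppose that from a time $r\ge r_*$ with $y_r\in J$ onward, $P_t-y_t\ge\sigma(y_t)$ whenever $y_t\in J$. Then $y$ reaches the upper end of $J$ at a time $t$ with

$$\ln\frac tr\le(1+o(1))\int_J\frac{dy}{\sigma(y)}+1,\tag{14}$$

and never again falls more than $\varepsilon$ below that end. Indeed, steps have size at most $\varepsilon$, so $\sigma$ changes by a factor $1+o(1)$ over a step. Each step inside $J$ therefore raises $\int^{y_t}dy/\sigma$ by at least $(1-o(1))/(t+1)$.

3. *The agent soon gets below the top of the band.* Fix $\zeta\in(0,\frac14)$. By (12), we may assume $y_{r_*}\ge1-\zeta$. Let $t_1$ be the first time $t\ge r_*$ with $P_t\le\ell_+(x_t)$.

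For $r_*\le t<t_1$ and $y_t\in[1-\zeta,1-2q]$, we have

$$P_t-y_t\ge\min\{w(y_t)-C\varepsilon,\ 1-q-y_t\}\ge w(y_t)/2.$$

Moreover, $\int_{1-\zeta}^{1-2q}dy/w\le C(\sqrt{\zeta/k}+\ln(1/k))$. By (14), there is a time $r'\ge r_*$ with $\ln r'\le C(\sqrt{\zeta/k}+\ln(1/k))$ such that $y_t\ge1-2q-\varepsilon$ for $r'\le t<t_1$. At these times,

$$P_t>\min(x_t,1-q)\ge1-3q.$$

For small $k$, Lemma 5 applies with $\kappa=k\min g$ and with $3q$ in place of $q$. It gives $t_1\le(r'/\kappa)^C$. Hence

$$\sqrt k\ln t_1\le C\sqrt\zeta+o(1),\tag{15}$$

where $C$ does not depend on $\zeta$.

4. *The frequency then falls at full speed.* By (13) and Lemma 4(c),

$$P_t<\ell_-(x_t)+\varepsilon\quad\text{for all }t\ge2t_1.\tag{16}$$

Fix $z\in(0,1)$. For small $k$ and $y\in[z,1]$, put

$$\sigma(y)=\lambda\,(y-\ell_-(y))=\lambda\max\{w(y),\ y-1+q\}\ge cq.$$

By (16), $P_t-y_t\le-\sigma(y_t)$ whenever $t\ge2t_1$ and $y_t\ge z$. Also

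$$\frac1{\sigma(y)}\le\frac1{\lambda^2d(y)}+O\Big(\frac1{\max(1-y,q)}\Big).$$

Thus $\sqrt k\int_z^1dy/\sigma\le\tau(z)/\lambda^2+o(1)$. By (14) and (15), $y_t\le z+\varepsilon$ for all $t$ with

$$\sqrt k\ln t\ge\tau(z)/\lambda^2+C\sqrt\zeta+o(1).$$

Take $\lambda$ close to 1 and then $\zeta$ small. Applying this bound and (12) on a fine finite grid of values $z$ proves the assertion for $x_t$.

5. *The strategy stays near the frequency.* By (16), $P_t\le x_t+q+\varepsilon$ for $t\ge2t_1$. For the other direction, fix $\theta>0$ and suppose that $P_t\le x_t-\theta$ for some $t\ge1/k$. Put $\ell=x_t-\theta/2$ and $I=[(1-\theta/8)t,t]$. On $I$ we have $|x_i-x_t|\le\theta/8$.

At any $i\in I$ with $P_i\le\ell$, (10) and (6) give $W_i/i=o(1)$ and $\bar R_i-u(x_i)=o(1)$. Since $x_i-P_i\ge3\theta/8$, it follows that $H_i\ge c\theta^2$ for small $k$.

In particular $W_t/t=o(1)$. So some $r\in I$ has $P_r>\ell$, since otherwise $W_t\ge c\theta^3t$. Apply Lemma 4(b) from $r$ to $t$, with a small constant $\varepsilon'<\theta/4$ in place of $\varepsilon$. It gives $P_t>\ell-\varepsilon'$, a contradiction. □

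**Corollary 8** (Time to Two-Box)**.** *Fix a Newcomb family, a smooth agent and $z\in(0,1)$. Let $t_z=\sup\{t:P_t\ge z\}$. Then $\sqrt k\ln t_z\to\tau(z)$ in probability as $k\downarrow0$. In the classical case,*

$$t_z=\exp\Big(\big(2\arccos\sqrt z+o(1)\big)\sqrt{M/K}\Big).$$

*Proof.* Apply Theorem 7. The function $\varphi$ is nonincreasing, and strictly decreasing around $\tau(z)$. □

Notes for generalization:

- Theorem 2 covers agents that use more than their Q-values, such as UCB, which [1] asks about. It limits only the speed of descent. It does not delay an agent that two-boxes from the start.
- The proof of Theorem 7 uses the exploration floor, and I make no claim about the limit curve without it. Theorem 2 needs no floor.
- All results concern two actions and sample-average Q-values.

## Ratifiability of frequencies

It is suggested in [1] that action frequencies can converge to a mixture that is not ratifiable, because the strategies actually used may stay far from that mixture. The barrier lemma rules this out for smooth agents with two actions. It also shows that these agents converge to two-boxing for every fixed $k>0$. Neither statement needs $U$ to be monotone or differentiable.

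**Theorem 9.** *Let a smooth agent face a two-action problem with rewards in $[0,2]$ and continuous $U$. Almost surely:*

*(a) if $x_t$ converges, its limit is ratifiable;*

*(b) if $U(2,p)>U(1,p)$ for all $p$, then $P_t\to0$.*

*Proof.* We prove the following on $\Omega_T$: if $x_t$ eventually stays in a compact interval $J$ on which $\Delta>0$, then $P_t\to0$.

This gives (b) at once. For (a), suppose that the limit $X$ is not ratifiable. After exchanging the actions if necessary, $X>0$ and $\Delta(X)>0$. Taking $J$ to be a small neighborhood of $X$ then gives $X=0$, a contradiction.

Choose $\kappa\in(0,1]$ such that, for all small $q$, we have $\Delta\ge\kappa$ within distance $3q$ of $J$. Put $\varepsilon=\kappa q/64$ and $\ell_\pm(x)=[x\pm2\varepsilon]_q$. Let $t$ be large and $\ell_-(x_t)\le P_t\le\ell_+(x_t)+\varepsilon$. Then $|P_t-x_t|\le2q$ and

$$P_t(1-P_t)\Delta(P_t)\ge\kappa q/4.$$

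We check that the first term of (2) is at most $\kappa q/8$. If $x_t\in[q,1-q]$, this follows from $|P_t-x_t|\le3\varepsilon$. Otherwise $P_t$ and $y_t$ lie within $3q$ of the same endpoint of $[0,1]$. By Markov's inequality, at most a fraction $3\sqrt q$ of the past strategies lie further than $\sqrt q$ from that endpoint. For small $q$ and large $t$, continuity of $u$ and (3) then give $|u(P_t)-\bar R_t|\le\kappa/16$, which suffices. Thus $H_t\le-\varepsilon$ throughout the band.

Suppose that $P_t>\ell_+(x_t)$ for all large $t$. Since $\ell_+(x)\ge\min(x+2\varepsilon,1-q)$, (1) and (3) give $\liminf x_t\ge1-q$. Hence $J$ meets $[1-q,1]$, and $P_t>1-q$ eventually. For small $q$ this contradicts Lemma 5.

So Lemma 4(c) applies, and eventually

$$P_t<\max(x_t-\varepsilon,\ q+\varepsilon).$$

By (1) and (3), $\limsup x_t\le2q$, and therefore $\limsup P_t\le2q$. Since $q$ can be arbitrarily small, $P_t\to0$. □

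## References

[1] *Relation to ratifiability.* Note dated May 7, 2018.

[2] R. Jeffrey. *The Logic of Decision*, 2nd edition. University of Chicago Press, 1983.

[3] J. Bell, L. Linsefors, C. Oesterheld and J. Skalse. Reinforcement learning in Newcomblike environments. *NeurIPS*, 2021.

[4] M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

[5] C. Douglas, F. Provost and A. Sundararajan. The illusion of collusion. arXiv:2411.16574.

[6] D. Krueger, T. Maharaj and J. Leike. Hidden incentives for auto-induced distributional shift. arXiv:2009.09153.

[7] Z. Xu and W. Zhao. Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147.

[8] D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3 (1975), 100–118.
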